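# Lower and Upper Bounds on Recomputation in Spectral Clustering of Growing Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental spectral clustering updates approximate eigenvectors as a graph changes and occasionally recomputes them. We study how many recomputations are needed when edges are only added and the $k$-th and $(k+1)$-th eigenvalues of the normalised Laplacian stay on opposite sides of a fixed interval $(\alpha,\beta)$. Error is measured by the sine of the largest canonical angle.

For every $\rho<9$ we construct growing planar graphs on up to $n$ vertices, with $k=2$ and $\beta/\alpha>\rho$, on which the IASC algorithm of Dhanjal, Gaudel and Clémençon needs $\Omega(n)$ recomputations to keep its error at most $1/6$. This holds for every schedule, even if a small constant fraction of all eigenvectors is stored. For simple graphs with fixed gap and accuracy, $O(n)$ recomputations always suffice.

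A larger ratio changes the answer. Suppose that $\beta/\alpha\ge2^{32}\theta^{-2}$ and that no single step moves the eigenspace by more than $1/4$. Then $33k\theta^{-2}\ln(4m/k)$ recomputations keep the error at most $\theta$ with no updating at all, where $m$ is the total integer edge weight. For small $\theta$ and large $m$ this order is optimal among schemes that do not update. On a weighted example, IASC also needs $\Omega(k\ln(m/k))$ recomputations at error $1/6$. The critical ratio between the two regimes is left open.

## 1 Introduction

Citation graphs, contact networks and purchase histories grow by acquiring vertices and edges. Spectral clustering [11] groups their vertices using the $k$ lowest eigenvectors of the normalised Laplacian, and it is expensive to find these afresh after every change. Dhanjal, Gaudel and Clémençon [3] proposed *Incremental Approximate Spectral Clustering* (IASC), which keeps $\ell\ge k$ approximate eigenpairs, updates them cheaply, and replaces them with exact ones every $R$ steps. They bound the canonical angles after one update. The number of exact computations, which are visible as jumps in their timing curves, is not analysed.

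In this paper we ask how far that number can be reduced on growing graphs, by a better schedule, a larger $\ell$ or a better update. One might expect a logarithmic answer, on the grounds that a well separated cluster can change only by gaining volume. We show that this depends on the *ratio* of the eigenvalues on the two sides of the gap. Assume throughout that $\lambda_k\le\alpha<\beta\le\lambda_{k+1}$.

* With any ratio below $9$, a cluster of bounded volume can travel through the graph. In our example, every update that combines at most $cn$ stored eigenvectors with corrections near the new edges has error above $1/6$ after a bounded number of insertions (Theorem 4.2). The resulting $\Omega(n)$ bound has the optimal order for simple graphs (Theorem 4.1).
* If $\beta\ge2^{32}\theta^{-2}\alpha$ and the change is gradual, a cluster cannot move without growing. The eigenspace then moves by $\theta$ only $O(k\theta^{-2}\ln(4m/k))$ times (Theorem 5.2). The required ratio does not depend on $k$ or on the size of the graph.
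* The last count is attained for $\theta\le1/2$ and large $m$. At error $1/6$, IASC cannot improve on its worst-case order for weighted graphs (Theorems 6.1 and 6.2).

Sections 2 and 3 give the setting, earlier work and the class of updates. Sections 4 and 5 treat moderate and large eigengaps, Section 6 shows that the logarithmic bound is sharp, and Section 7 discusses what remains open.

**Notation.** Matrices are bold capitals, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $(\mathbf A)_\ell$ retains the $\ell$ largest eigenvalues of a symmetric $\mathbf A$. For functions on a graph with degrees $d_x$ we put $\langle f,g\rangle=\sum_xd_xf(x)g(x)$, with norm $\|f\|$, and $\operatorname{vol}S=\sum_{x\in S}d_x$.

## 2 Clustering of Growing Graphs

Our graphs are undirected, have non-negative integer weights, and have no loops or isolated vertices. A graph is *simple* if its weights are $0$ or $1$. From the weight matrix $\mathbf W$ and degree matrix $\mathbf D$ we form

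$$\mathbf L=\mathbf D-\mathbf W,\qquad \tilde{\mathbf L}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2},\qquad \hat{\mathbf L}=2\mathbf I-\tilde{\mathbf L}.$$

The eigenvalues of $\tilde{\mathbf L}$ are $0=\lambda_1\le\lambda_2\le\dots\le2$. An *eigenfunction* solves $\mathbf Lf=\lambda\mathbf Df$ and corresponds to the eigenvector $\mathbf D^{1/2}f$. We write $\mathcal E(f)=f^T\mathbf Lf$.

**Definition 2.1.** A sequence $G_0,\dots,G_T$ is *growing* if no vertex is removed and no weight decreases. We write $n$ and $m$ for the number of vertices and the total edge weight of $G_T$. The sequence has *gap* $(\alpha,\beta)$ if $\lambda_k(G_t)\le\alpha<\beta\le\lambda_{k+1}(G_t)$ for all $t$.

Vectors and the matrices $\hat{\mathbf L}_t$ are padded with zeros at vertices that have not yet arrived. Let $\mathbf\Pi_t$ project onto the $k$ lowest eigenvectors of $\tilde{\mathbf L}_t$. For two subspaces of equal dimension, with projectors $\mathbf\Pi$ and $\mathbf\Pi'$, the sine of the largest canonical angle is $\|\mathbf\Pi-\mathbf\Pi'\|_2=\|(\mathbf I-\mathbf\Pi)\mathbf\Pi'\|_2$. We call this their distance.

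**Definition 2.2.** The sequence is *gradual* if $\|\mathbf\Pi_{t+1}-\mathbf\Pi_t\|_2\le1/4$ for all $t$. Its *turning number* $N_\theta$ is the largest $N$ for which there are times $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $\|\mathbf\Pi_{s_j}-\mathbf\Pi_{t_j}\|_2>\theta$ for every $j$.

A scheme starts from the exact eigenvectors of $G_0$ and outputs a $k$-dimensional subspace at each time. It is *$\theta$-accurate* if the output is always within distance $\theta$ of the true eigenspace. A *holding* scheme outputs the last eigenspace it computed. With the best schedule, $\theta$-accurate holding needs at most $N_\theta$ recomputations and, by the triangle inequality, at least $N_{2\theta}$.

Zhang et al. [16] pose the problem of minimising the number of restarts of an incremental SVD. They give a monitoring rule and evaluate its restart count empirically. Laenen and Sun [7] give a dynamic clustering algorithm for growing graphs which also lets $k$ change. They assume $\lambda_{k+1}=\Omega(1)$ and clusters of conductance $O(k^{-8}/\operatorname{polylog}n)$, and reuse a contracted graph for polylogarithmically many insertions.

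The closest counting results are those of Woodruff and Zhou [14] for matrices whose rows arrive in sequence. They bound the total movement of a subspace with near-optimal Frobenius cost, and obtain a lower bound from phases of geometrically increasing weight. Our examples in Section 6 use such phases too. In their setting the Gram matrix increases in the semi-definite order. A normalised Laplacian has no such monotonicity, and this makes the linear regime of Section 4 possible.

## 3 Eigen-updating

Building on Zha and Simon [15], IASC sets $\mathbf B_s=(\hat{\mathbf L}_s)_\ell$ at a recomputation, and otherwise

$$\mathbf B_t=(\mathbf B_{t-1}+\hat{\mathbf L}_t-\hat{\mathbf L}_{t-1})_\ell. \tag{1}$$

It outputs the $k$ leading eigenvectors of $\mathbf B_t$. See [4] for recent projection methods with the same purpose. Our main lower bound uses only one feature of (1). Say that a step *touches* the endpoints of the edges it adds and all their neighbours.

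**Definition 3.1.** A scheme is *local of rank $\ell$* if it has the following property. Whenever its last recomputation was at time $s$, its output at time $t$ lies in the span of $\ell$ lowest eigenvectors of $\tilde{\mathbf L}_s$ and the coordinate vectors of the vertices touched in $(s,t]$.

Only entries between touched vertices change in a step, and IASC draws its new eigenvectors from the span of the old ones and of the change. It is therefore local, as is holding. A local scheme may otherwise use unlimited computation and may know the whole sequence in advance.

We will use the following form of a classical result.

**Theorem 3.1** (Davis and Kahan [2]). *Let $\mathbf A,\mathbf A'$ be symmetric. Suppose that the $k$ largest eigenvalues of $\mathbf A$ are at least $a$, and that all but the $k$ largest of $\mathbf A'$ are at most $b<a$. Then their leading $k$-dimensional eigenspaces are within distance $\|\mathbf A-\mathbf A'\|_2/(a-b)$.*

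## 4 Recomputation with a Moderate Eigengap

### 4.1 A Linear Upper Bound

A simple graph can receive order $n^2$ edges, so a fixed period $R$ may lead to order $n^2/R$ recomputations. Linearly many are enough.

**Theorem 4.1.** *Consider a growing sequence of simple graphs with gap $(\alpha,\beta)$. Hold the eigenspace from time $s$ until $\|\hat{\mathbf L}_t-\hat{\mathbf L}_s\|_F>\theta(\beta-\alpha)$, and then recompute. This scheme is $\theta$-accurate. Both its number of recomputations and $N_\theta$ are at most $5n\,\theta^{-2}(\beta-\alpha)^{-2}$.*

*Proof.* Theorem 3.1 gives $\|\mathbf\Pi_s-\mathbf\Pi_t\|_2\le\|\hat{\mathbf L}_s-\hat{\mathbf L}_t\|_F/(\beta-\alpha)$. It therefore suffices to show that $\sum_j\|\hat{\mathbf L}_{s_j}-\hat{\mathbf L}_{t_j}\|_F^2\le5n$ for any non-overlapping time intervals.

Each diagonal entry changes at most once, from $0$ to $1$. The two entries of an edge $e=xy$ take the value $a_e=(d_xd_y)^{-1/2}$ when it appears, and decrease afterwards. Together they contribute at most $4a_e^2\le2(d_x^{-2}+d_y^{-2})$, with degrees taken at the time of appearance. When the $j$-th edge at $x$ appears we have $d_x\ge j$. The sum is thus at most $n+2n\sum_jj^{-2}<5n$. ∎

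### 4.2 A Travelling Cluster

Fix a large integer $r$, put $w=3r$, and let $p\ge w^2$. For $a\ge1$ and $b-a\in\{w,w+1\}$, the planar graph $F(a,b)$ consists of:

1. a hub $o$;
2. a path $x_1,\dots,x_b$, called the *spine*, with edges from $o$ to $x_1,\dots,x_a$;
3. $p$ further paths of $r+1$ vertices, called *legs*, each joined to $o$ at one end.

The *tail* $x_{a+1},\dots,x_b$ is the cluster that will travel. The legs supply eigenvectors that fill the spare storage of a local scheme. Let $g$ be the function of unit norm that vanishes off the tail and satisfies

$$g(x_{a+j})\ \propto\ \sin\frac{\pi j}{2(b-a)}.$$

Put $\phi(u)=1-\cos(\pi/2u)$, $\alpha=\phi(w-1)$ and $\beta=\phi(r+1)$, so that $\beta/\alpha\to9$ as $r\to\infty$. In this section $o(1)$ refers to this limit and is uniform in $a,b,p$.

**Lemma 4.1.** *For large $r$, the graph $F(a,b)$ has the following properties.*

*(a) $\lambda_2\le\alpha$ and $\lambda_3=\dots=\lambda_{p+1}=\beta$.*

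*(b) Every eigenfunction for $\beta$ is supported on the legs and averages to zero over permutations of the legs.*

*(c) The unit eigenfunction $f$ for $\lambda_2$ is invariant under these permutations and, with a suitable sign, $\|f-g\|=o(1)$.*

*Proof.* We first impose the value zero at $o$, which separates the legs from the spine. A path of $j$ vertices hanging from a vertex held at zero has eigenfunctions $u\mapsto\sin((2i-1)\pi u/2j)$ and eigenvalues $\phi(j/(2i-1))$, for $1\le i\le j$. So each leg has simple lowest eigenvalue $\beta$. Also $\mathcal E(g)=\phi(b-a)\le\phi(w)$.

For $0\le\mu\le1/6$, compare the form $\mathcal E(u)-\mu\|u\|^2$ on the spine with the same form for the path $x_a,\dots,x_b$ alone, hanging from $o$. They coincide if $a=1$. Otherwise, since spine degrees are at most $3$, the first exceeds the second by at least

$$(1-3\mu)\sum_{j<a}u(x_j)^2+\big(u(x_{a-1})-u(x_a)\big)^2-\mu\,u(x_a)^2\ \ge\ \big(\tfrac13-\mu\big)u(x_a)^2\ \ge\ 0.$$

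Hence the spine has no more eigenvalues below $\mu$ than this path, which has at most $w+2$ vertices. The first eigenvalue of the spine therefore lies in $[\phi(w+2),\phi(w)]$, and the second is at least $\phi(r+2/3)>\beta$.

We have shown that deleting the row and column of $o$ from $\tilde{\mathbf L}$ leaves one eigenvalue below $\beta$, followed by $p$ copies of $\beta$. Cauchy interlacing gives $\lambda_2\ge\phi(w+2)$ and $\lambda_3=\dots=\lambda_{p+1}=\beta$.

Let $\bar g$ be $g$ minus its degree-weighted mean. The tail carries at most a fraction $3/p$ of the volume, so $\|g-\bar g\|^2\le3/w^2$. For large $r$ the Rayleigh quotient of $\bar g$ is at most $\phi(w)/(1-3/w^2)\le\alpha$. This proves (a).

Expanding $\bar g$ in eigenfunctions gives

$$\sin^2\angle(\bar g,f)\le\frac{\alpha-\phi(w+2)}{\beta-\alpha}=o(1).$$

A permutation of the legs sends $f$ to $\pm f$, because $\lambda_2$ is simple. It fixes $g$, so the sign is positive. This proves (c).

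For (b), let $u$ be an eigenfunction for $\beta$. Multiply its equation on one leg by the positive lowest eigenfunction of that leg and sum over the leg. This gives $u(o)=0$. Then $u$ vanishes on the spine, for which $\beta$ is not an eigenvalue, and is a multiple of the lowest eigenfunction on each leg. The equation at $o$ says that these multiples sum to zero. ∎

We can now give the main lower bound.

**Theorem 4.2.** *Let $k=2$, $\rho<9$ and $\theta<1$. There are $0<\alpha<\beta$ with $\beta>\rho\alpha$, and $c>0$, such that for all large $n$ the following holds. Some gradual growing sequence of simple connected planar graphs, with one new edge per step and gap $(\alpha,\beta)$, satisfies:*

*(i) $N_\theta\ge cn$;*

*(ii) every $1/6$-accurate local scheme of rank $2\le\ell\le cn$ recomputes at least $cn$ times.*

*Proof.* Fix $r$ large and put $p=\lfloor n/(2r+2)\rfloor$. Start from $F(1,w+1)$. Alternately append a vertex to the spine and join the first tail vertex to $o$, until there are $n$ vertices. This takes $T\ge n-O(r)$ steps, and Lemma 4.1 gives the gap.

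Write $f_t,g_t$ for the functions at time $t$. The eigenspace is within $o(1)$ of the span of $\mathbf D_t^{1/2}1/\|1\|$ and $\mathbf D_t^{1/2}g_t$. These unit vectors are nearly orthogonal and each changes by $o(1)$ per step, so the sequence is gradual.

At time $t=s+2(w+1)$ the tail consists of vertices absent from $G_s$. Thus $\mathbf\Pi_s\mathbf D_t^{1/2}g_t=0$ and $\|\mathbf\Pi_s-\mathbf\Pi_t\|_2=1-o(1)$. This proves (i).

For (ii), let $\ell\le p+1$. Suppose that the scheme is exact at time $s$, where $G_s=F(a,b)$, and does not recompute up to and including time $t=s+2r$. Let $K$ consist of the vertices $x_j$ with $a+r+2\le j\le b-2$, together with the leg vertices not adjacent to $o$. No vertex of $K$ is touched in $(s,t]$, so its degrees are unchanged.

Write any vector of the output subspace as $\mathbf D_t^{1/2}u$. By locality and Lemma 4.1(a), $u$ agrees on $K$ with a combination of $1$, $f_s$ and eigenfunctions for $\beta$. By Lemma 4.1(b) and (c), the restrictions of the latter to $K$ are orthogonal to $1_K$, $f_s1_K$ and $g_t1_K$. Therefore

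$$\|g_t-u\|\ \ge\ \operatorname{dist}\big(g_t1_K,\ \operatorname{span}\{1_K,\ f_s1_K\}\big). \tag{2}$$

We evaluate the limit of the right-hand side. We have $\|(f_s-g_s)1_K\|=o(1)$. Almost all the volume of $K$ lies on the legs, so $1_K/\|1_K\|$ has inner product $o(1)$ with both $g_s1_K$ and $g_t1_K$. In the coordinate $\tau=\pi(j-a)/2w$, the spine part of $K$ becomes $[\pi/6,\pi/2]$, and $g_s,g_t$ become $\sin\tau$ and $\sin(\tau-\pi/6)$ under the measure $(4/\pi)\,d\tau$. Their Gram matrix on $K$ therefore tends to

$$\begin{pmatrix}\frac23+\frac{\sqrt3}{2\pi}&\frac1{\sqrt3}\\[2pt]\frac1{\sqrt3}&\frac23-\frac{\sqrt3}{2\pi}\end{pmatrix}.$$

The square of the right-hand side of (2) tends to the Schur complement

$$\frac23-\frac{\sqrt3}{2\pi}-\frac13\Big(\frac23+\frac{\sqrt3}{2\pi}\Big)^{-1}=0.0372\ldots>\frac1{36}.$$

Since $\|f_t-g_t\|=o(1)$, the error at time $t$ exceeds $1/6$ for large $r$. An accurate scheme must therefore recompute at least once in every $2r$ steps. Taking $c$ small in terms of $r$ completes the proof. ∎

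On this sequence a constant period $R$, as used in [3], is optimal up to a constant factor. The number $9$ is the limiting ratio of the first two eigenvalues of a path with one fixed end and one free end.

## 5 Recomputation with a Large Eigengap

We now show that no such example exists once the ratio is large. We represent the eigenspace by $k$ vertex sets and prove that a set which moves must gain volume.

### 5.1 Sets of Small Leakage

Let $G$ satisfy $\lambda_k\le\epsilon\beta$ and $\lambda_{k+1}\ge\beta$, with $0<\epsilon\le2^{-32}$. The matrix $\mathbf P=\beta(\beta\mathbf D+\mathbf L)^{-1}\mathbf D$ is stochastic, as its Neumann series shows, and the weights $h_{xy}=d_x\mathbf P_{xy}$ are symmetric. Define

$$q(f)=\langle f,(\mathbf I-\mathbf P)f\rangle=\sum_{\{x,y\}}h_{xy}\big(f(x)-f(y)\big)^2=\min_u\Big\{\|f-u\|^2+\frac{\mathcal E(u)}\beta\Big\}. \tag{3}$$

The last equality follows by expanding in eigenfunctions. The eigenvalues $\lambda_i/(\beta+\lambda_i)$ of $q$ are at most $\epsilon$ for $i\le k$ and lie in $[1/2,1)$ for $i>k$.

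The *leakage* of a non-empty set $S$ is $q(1_S)/\operatorname{vol}S$, its conductance for the weights $h$. The last expression in (3) shows that $q(f)$ can only increase as the graph grows.

We need a static description of the eigenspace by such sets. It is of the same kind as the results of [6, 9, 13], and we prove it in the form required. The proof uses smoothing followed by thresholding [10], rounding in the manner of [6], and a splitting argument like that of [12]. It relies on Cheeger's inequality.

**Theorem 5.1** (see [1, 8]). *Let $h$ be symmetric non-negative weights on a finite set $X$, with $\sum_{y\ne x}h_{xy}\le d_x$. Let $f\ne0$ have Rayleigh quotient $\nu=\sum_{\{x,y\}}h_{xy}(f(x)-f(y))^2/\|f\|^2$. Then some non-empty $A\subseteq\operatorname{supp}f$ has $h(A,X\setminus A)\le\sqrt{2\nu}\operatorname{vol}A$. If $\langle f,1\rangle=0$, the same inequality holds for some non-empty $A\subset X$ with $\operatorname{vol}A\le\frac12\operatorname{vol}X$.*

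Put $\eta=2^{16}\epsilon$.

**Lemma 5.1.** *If $G$ has $j$ disjoint sets of leakage at most $1/64$, then it has $j$ disjoint sets of leakage at most $\eta$.*

*Proof.* It suffices to pass from leakage at most $\gamma\in[\eta,1/64]$ to leakage at most $\gamma/2$. Let $S$ be one of the sets, $v=\operatorname{vol}S$ and $f=\mathbf P^81_S$. Then $0\le f\le1$, and

$$\sum_{x\in S}d_x(1-f(x))=\sum_{x\notin S}d_xf(x)=\langle1_S,(\mathbf I-\mathbf P^8)1_S\rangle\le8\gamma v.$$

Treating the first $k$ eigenvalues and the others separately gives $q(f)\le\epsilon v+2^{-16}\gamma v\le2^{-15}\gamma v$.

Draw $\tau$ uniformly from $(1/2,3/4)$ and let $S'=\{f>\tau\}$. Then $\operatorname{vol}S'\ge v-32\gamma v\ge v/2$. The set $M=\{|f-1_S|\ge1/4\}$ has volume at most $64\gamma v$.

A pair $x,y$ is separated by $S'$ with probability at most $4|f(x)-f(y)|$. If neither vertex is in $M$, separation requires $|f(x)-f(y)|>1/2$, so the probability is at most $4(f(x)-f(y))^2$. Applying Cauchy–Schwarz to the pairs that meet $M$,

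$$\mathbb E\,q(1_{S'})\le4q(f)+4\sqrt{q(f)\operatorname{vol}M}<\gamma v/4.$$

Some $S'$ therefore has leakage at most $\gamma/2$. The new sets are disjoint, because the $j$ functions $f$ sum to at most $1$ and each threshold exceeds $1/2$. ∎

**Lemma 5.2.** *There are disjoint sets $S_1,\dots,S_k$ of leakage at most $\eta$. If $\mathbf Z$ has columns $z_i=\mathbf D^{1/2}1_{S_i}/\sqrt{\operatorname{vol}S_i}$, then*

$$\|\mathbf\Pi-\mathbf Z\mathbf Z^T\|_2\le2\sqrt\eta, \tag{4}$$

*and every function $f$ satisfies*

$$\operatorname{dist}\big(f,\operatorname{span}\{1_{S_i}\}\big)\le\sqrt{2q(f)}+2\sqrt\eta\,\|f\|. \tag{5}$$

*Proof.* Take a family $S_1,\dots,S_j$ of disjoint sets of leakage at most $\eta$, with $j$ as large as possible and then with total volume as small as possible. Suppose $j<k$. Some unit function $f$ with $q(f)\le\epsilon$ is then orthogonal to every $1_{S_i}$. Let $q_i$ be the contribution to $q(f)$ of the pairs inside $S_i$. We find $j+1$ disjoint sets of leakage at most $1/64$, which contradicts Lemma 5.1 and the choice of $j$.

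Suppose first that $q_i<2^{-17}\|f1_{S_i}\|^2$ for some $i$. Theorem 5.1 with $X=S_i$ splits $S_i$ into sets $A,B$ with $0<\operatorname{vol}A\le\operatorname{vol}B$ and $h(A,B)\le2^{-8}\operatorname{vol}A$. Minimality of the volume gives $q(1_B)>\eta\operatorname{vol}B$. Hence

$$q(1_A)=q(1_{S_i})-q(1_B)+2h(A,B)\le(\eta+2^{-7})\operatorname{vol}A,$$

$$q(1_B)\le q(1_{S_i})+h(A,B)\le(2\eta+2^{-8})\operatorname{vol}B.$$

We replace $S_i$ by $A$ and $B$.

Otherwise $\sum_i\|f1_{S_i}\|^2\le2^{17}\epsilon\le2^{-15}$. Let $f_0$ equal $f$ outside $\bigcup_iS_i$ and zero inside. Then $\|f_0\|^2\ge1/2$ and $\sqrt{q(f_0)}\le\sqrt{q(f)}+\|f-f_0\|\le2^{-7}$. Theorem 5.1 gives a further set of leakage at most $2^{-6}$ inside the support of $f_0$.

Thus $j\ge k$, and we keep $k$ of the sets. Every function $f$ is within $\sqrt{2q(f)}$ of the span of the $k$ lowest eigenfunctions. For $f=\sum a_i1_{S_i}$, disjointness gives $q(f)\le2\sum a_i^2q(1_{S_i})\le2\eta\|f\|^2$. This proves (4), and (5) follows by the triangle inequality. ∎

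### 5.2 Angles Between Successive Eigenspaces

Fix $0<\theta\le1$ and a gradual growing sequence with gap $(\alpha,\beta)$, where $\beta\ge2^{32}\theta^{-2}\alpha$. Apply Lemma 5.2 to each $G_t$ with $\epsilon=2^{-32}\theta^2$, so that $\eta=2^{-16}\theta^2$ and $2\sqrt\eta=\theta/128$. We obtain sets $S_i^t$, their volumes $v_i^t$ in $G_t$, and matrices $\mathbf Z_t$ with columns $z_i^t$. We first show that the sets can be followed through time.

**Lemma 5.3.** *The sets can be numbered so that $\|z_i^{t+1}-z_i^t\|_2\le1/2$ for all $i$ and $t$.*

*Proof.* By (4), the ranges of $\mathbf Z_t$ and $\mathbf Z_{t+1}$ are within distance $\zeta=17/64$. So $\mathbf M=\mathbf Z_t^T\mathbf Z_{t+1}$ has non-negative entries and squared singular values in $[1-\zeta^2,1]$. In particular the off-diagonal part $\mathbf O$ of $\mathbf M^T\mathbf M$ satisfies $\mathbf O\preceq\zeta^2\mathbf I$.

Let $a$ be a row of $\mathbf M$. Non-negativity gives $\mathbf O_{ij}\ge a_ia_j$ for $i\ne j$, so

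$$\zeta^2\|a\|_2^2\ \ge\ a^T\mathbf Oa\ \ge\ \sum_{i\ne j}a_i^2a_j^2\ \ge\ \|a\|_2^2\big(\|a\|_2^2-\max_ja_j^2\big).$$

Every row therefore has an entry of size at least $\sqrt{1-2\zeta^2}>7/8$. Columns have norm at most $1$, so these entries lie in distinct columns. Unit vectors with inner product above $7/8$ are within distance $1/2$. ∎

The next lemma is the step that fails for the travelling cluster.

**Lemma 5.4.** *Let $s\le t$ and $\delta=\|z_i^s-z_i^t\|_2\le3/4$. Then $v_i^t\ge v_i^s/2$. If also $\delta>\theta/4$, then $v_i^t\ge(1+\theta^2/32)\,v_i^s$.*

*Proof.* Write $S,v,z$ for the objects at time $s$ and $S',v',z'$ for those at time $t$. We may assume $v'\le2v$. Let $\kappa$ be the fraction of the volume of $S$, measured in $G_s$, that lies outside $S'$. Monotonicity of degrees and Cauchy–Schwarz give, respectively, the two inequalities in

$$(1-\kappa)\sqrt{v/v'}\ \le\ z^Tz'=1-\delta^2/2\ \le\ \sqrt{1-\kappa}. \tag{6}$$

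Since $\delta\le3/4$, the second implies $\kappa\le1/2$.

Now regard $1_{S'}$ as a function on the *earlier* graph $G_s$. Its squared norm there is at most $v'$, and (3) gives $q_s(1_{S'})\le q_t(1_{S'})\le\eta v'$. Its squared distance from any function constant on $S$ is at least $\kappa(1-\kappa)v$. By (5),

$$\kappa v/2\le\kappa(1-\kappa)v\le(2+\sqrt2)^2\eta v'\le24\eta v.$$

So $\kappa\le48\eta\le\theta^2/64$, and (6) gives

$$\sqrt{v'/v}\ \ge\ \frac{1-\theta^2/64}{1-\delta^2/2}.$$

The right-hand side is always at least $63/64$. It is at least $1+\theta^2/64$ when $\delta>\theta/4$. ∎

**Theorem 5.2.** *Let $0<\theta\le1$. Every gradual growing sequence with gap $(\alpha,\beta)$ and $\beta\ge2^{32}\theta^{-2}\alpha$ satisfies*

$$N_\theta\le33\,k\,\theta^{-2}\ln(4m/k).$$

*Proof.* We give each index $i$ its own checkpoints. Time $0$ is a checkpoint. After a checkpoint $s$, the next is the first $t$ with $\|z_i^t-z_i^s\|_2>\theta/4$. Let $J_i$ be the number of checkpoints after time $0$.

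By Lemma 5.3, the distance between consecutive checkpoints is at most $\theta/4+1/2\le3/4$. We apply Lemma 5.4 between consecutive checkpoints, and once more from the last checkpoint to $T$. As $v_i^0\ge1$, this gives $v_i^T\ge\frac12(1+\theta^2/32)^{J_i}$, and hence $J_i\le33\theta^{-2}\ln(2v_i^T)$. The final sets are disjoint, so $\sum_iv_i^T\le2m$. By concavity, $\sum_iJ_i\le33k\theta^{-2}\ln(4m/k)$.

Suppose now that $\|\mathbf\Pi_s-\mathbf\Pi_t\|_2>\theta$. Each row of $\mathbf Z_s-\mathbf Z_t$ has at most two non-zero entries. Together with (4), this gives

$$\tfrac{63}{64}\theta<\|(\mathbf I-\mathbf Z_s\mathbf Z_s^T)\mathbf Z_t\|_2\le\|\mathbf Z_s-\mathbf Z_t\|_2\le\sqrt2\max_i\|z_i^s-z_i^t\|_2.$$

So $\|z_i^s-z_i^t\|_2>\theta/2$ for some $i$. This index has a checkpoint in $(s,t]$, since otherwise both vectors would be within $\theta/4$ of the same checkpoint vector. The intervals $(s_j,t_j]$ in Definition 2.2 are disjoint, so $N_\theta\le\sum_iJ_i$. ∎

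### 5.3 Choosing the Recomputation Times

Gradualness is automatic when edges arrive singly and no component is very small.

**Lemma 5.5.** *Suppose that a growing sequence has gap $(\alpha,\beta)$ with $\beta\ge2^{32}\alpha$, that each step adds one unit of edge weight, and that every component has at least $64$ vertices. Then the sequence is gradual.*

*Proof.* Let $f$ be a unit function in the span of the $k$ lowest eigenfunctions of $G_{t+1}$. Every vertex lies in a connected set of $64$ vertices, and $|f|\le1/8$ at one of them. Cauchy–Schwarz along a path gives $\max|f|\le1/8+8\sqrt\alpha$. Only two degrees change, so

$$\|\mathbf D_{t+1}^{1/2}f-\mathbf D_t^{1/2}f\|_2\le\sqrt2\,(1/8+8\sqrt\alpha).$$

Since $\mathcal E_t(f)\le\alpha$, the vector $\mathbf D_t^{1/2}f$ is within $\sqrt{\alpha/\beta}\le2^{-16}$ of the range of $\mathbf\Pi_t$. As $\alpha\le2^{-31}$, the two bounds sum to less than $1/4$. ∎

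The schedule implicit in Theorem 5.2 refers to the current eigenspace. Under a stronger gap condition it can be replaced by a residual test, costing $k$ matrix–vector products per step.

> **Algorithm 1: Holding with a residual test**
>
> **Require:** graphs $G_0,\dots,G_T$, number of clusters $k$, bound $\beta$, accuracy $\theta$.
>
> 1. Let $\mathbf V$ hold the $k$ lowest eigenvectors of $\tilde{\mathbf L}_0$.
> 2. For $t=1,\dots,T$, pad $\mathbf V$ with zero rows for new vertices. If $\|\tilde{\mathbf L}_t\mathbf V\|_2>\beta\theta$, recompute $\mathbf V$ from $\tilde{\mathbf L}_t$. Output $\mathbf V$.

**Corollary 5.1.** *Let $0<\theta\le1$. On a gradual growing sequence with gap $(\alpha,\beta)$ and $\alpha\le2^{-36}\beta^3\theta^2$, Algorithm 1 is $\theta$-accurate and recomputes at most $528\,k(\beta\theta)^{-2}\ln(4m/k)$ times.*

*Proof.* Accuracy follows from $\|(\mathbf I-\mathbf\Pi_t)\mathbf V\|_2\le\|\tilde{\mathbf L}_t\mathbf V\|_2/\beta$. If $s<t$ are consecutive exact computations, then $\beta\theta<\alpha+2\|\mathbf\Pi_s-\mathbf\Pi_t\|_2$, so $\|\mathbf\Pi_s-\mathbf\Pi_t\|_2>\beta\theta/4$. Apply Theorem 5.2 with $\beta\theta/4$ in place of $\theta$. ∎

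## 6 Perfectly Separated Clusters

Theorem 5.2 has the correct order in $k$, $\theta$ and $m$, even when the clusters are connected components. In this section $c$ and $C$ are positive absolute constants.

**Theorem 6.1.** *For $0<\theta\le1/2$ and $m\ge Ck\theta^{-4}$, there is a gradual growing sequence of simple graphs with at most $m$ edges and gap $(0,1)$ such that $N_\theta\ge ck\theta^{-2}\ln(m/k)$.*

*Proof.* Take $k$ disjoint stars with $\lceil16\theta^{-2}\rceil$ leaves each. Grow them in turn, one leaf at a time, to $\lfloor m/k\rfloor$ leaves. The eigenvalues of a star are $0$, $1$ and $2$. The lowest eigenvectors for $a$ and $b\ge a$ leaves have inner product $(1+\sqrt{a/b})/2$. Their squared sine therefore lies between $(1-\sqrt{a/b})/2$ and $1-\sqrt{a/b}$.

The upper estimate gives gradualness. The lower estimate exceeds $\theta^2$ when $b>(1+12\theta^2)a$, and there is such an integer $b\le(1+13\theta^2)a$. Each star thus contributes at least $c\theta^{-2}\ln(m/k)$ turns. ∎

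This bounds the cost of holding. We next show that the update (1) does not improve on the order $k\ln(m/k)$.

**Theorem 6.2.** *For $\ell\ge k\ge2$ and $m\ge C\ell$, there is a gradual growing sequence of weighted graphs with total weight at most $m$ and gap $(0,1/2)$ on which IASC of rank $\ell$ needs at least $ck\ln(m/k)$ recomputations to be $1/6$-accurate, whatever the schedule.*

*Proof.* One component is fixed and consists of $\ell$ triangles sharing a vertex. Its block of $\hat{\mathbf L}$ has eigenvalues $2$, $3/2$ and $1/2$, with multiplicities $1$, $\ell-1$ and $\ell+1$.

Each of the other $k-1$ components is a star with two leaves and edge weights $p_1,p_2$. Let $e$ be the coordinate vector of its centre, and let $y=(\sqrt{p_1},\sqrt{p_2})/\sqrt{p_1+p_2}$ be supported on its leaves. Its block is $\mathbf I+ey^T+ye^T$, with eigenvalues $2,1,0$ and leading eigenvector $(e+y)/\sqrt2$. This gives the gap. A recomputation stores one eigenpair from each star and takes all the others from the fixed component.

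The weights start at $(M,16M)$, where $M$ is a large absolute constant. A *sweep* multiplies the smaller weight of one star by $256$, in unit increments. It moves $y$ from one end to the other of the arc between $(1,4)/\sqrt{17}$ and $(4,1)/\sqrt{17}$, in steps of length at most $1/M$. The sequence is therefore gradual. We sweep each star $J$ times. The final weight is $3\ell+17M(k-1)16^J$, so we can take $J$ of order $\ln(m/k)$.

For a non-zero vector $\xi$ on the leaves, put

$$\hat\xi=\xi/\|\xi\|_2,\qquad u_\xi=(e+\hat\xi)/\sqrt2,\qquad\mathbf C(\xi)=\|\xi\|_2\,u_\xi u_\xi^T.$$

Suppose that the last recomputation was at time $s$, and that $(s,t]$ lies within two consecutive sweeps. We claim that the block of $\mathbf B_t$ on each star has rank one and equals

$$\mathbf C(y_s+y_t)+O(1/M). \tag{7}$$

This is exact at $t=s$, and $\|y_s+y_t\|_2>1.7$ throughout. While (7) holds, an updated star block has one eigenvalue above $1.6$ and two of size $O(1/M)$. The truncation in (1) then keeps the leading eigenpair of each star and leaves the fixed block unchanged.

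A step $y\to y+\delta$ adds $\mathbf\Delta=e\delta^T+\delta e^T$. If $\delta_\perp$ is the part of $\delta$ orthogonal to $\xi$, then

$$\mathbf\Delta u_\xi=(\delta^T\hat\xi)\,u_\xi+\delta_\perp/\sqrt2.$$

To first order, the eigenvalue of $\mathbf C(\xi)$ thus changes by $\delta^T\hat\xi$ and its eigenvector by $\delta_\perp/(\sqrt2\|\xi\|_2)$. These are also the first-order changes of $\|\xi\|_2$ and $u_\xi$ under $\xi\to\xi+\delta$. Hence

$$(\mathbf C(\xi)+\mathbf\Delta)_1=\mathbf C(\xi+\delta)+O(\|\delta\|_2^2).$$

The map $(\mathbf B,\mathbf\Delta)\mapsto(\mathbf B+\mathbf\Delta)_1$ is smooth near the compact set of matrices concerned, and it fixes rank-one $\mathbf B$ when $\mathbf\Delta=0$. On nearby rank-one matrices its Lipschitz constant in $\mathbf B$ is therefore $1+O(\|\delta\|_2)$. Over two sweeps $\sum\|\delta\|_2\le3$, so the accumulated error is $O(\sum\|\delta\|_2^2)=O(1/M)$. This proves (7).

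Up to $O(1/M)$, then, IASC reports the bisector of $y_s$ and $y_t$ in place of $y_t$. Consider the first sweep that begins at or after time $s$. The arc is longer than $\pi/3$, so at one end of this sweep the swept star has $\angle(y_s,y_t)\ge\pi/6$. If there has been no further recomputation, the error at that time is at least

$$\sqrt{1-\Big(\frac{1+\cos(\pi/12)}2\Big)^2}-O(1/M)>0.18-O(1/M)>\frac16.$$

By induction, each of the $(k-1)J$ sweeps contains a recomputation. ∎

## 7 Discussion

We have shown that the number of recomputations on a growing graph with a fixed gap has two regimes. Consider $k=2$, accuracy $1/6$, and simple connected graphs with at least $64$ vertices which gain one edge per step. Every ratio below $9$ admits examples on which local schemes of rank up to $cn$ need order $n$ recomputations. Every ratio of at least $36\cdot2^{32}$ allows $O(\log n)$. For the gaps and ranks of Theorems 4.2 and 6.2, the eigen-update saves at most a constant factor over holding in the worst case. This is compatible with the savings observed on real data in [3].

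The bounds count exact eigen-decompositions, with error measured by canonical angles. They are not lower bounds on the running time of arbitrary dynamic algorithms. In Section 4 the cluster itself moves, whereas in Section 6 only the eigenspace does.

We have not determined the ratio at which travelling clusters cease to exist. The constant $2^{32}$ was not optimised, and we do not know whether $9$ is the true threshold. It also remains open whether Theorem 5.2 holds when each graph has a large ratio $\lambda_{k+1}/\lambda_k$ but the position of the gap is free to oscillate.

## References

[1] F. R. K. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[2] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

[3] C. Dhanjal, R. Gaudel and S. Clémençon. Efficient eigen-updating for spectral graph clustering. *Neurocomputing*, 131, 2014. arXiv:1301.1318.

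[4] M. Eini, A. Karaaslanli, V. Kalantzis and P. A. Traganitis. Subspace projection methods for fast spectral embeddings of evolving graphs. arXiv:2603.19439, 2026.

[5] O. Koch and C. Lubich. Dynamical low-rank approximation. *SIAM Journal on Matrix Analysis and Applications*, 29(2), 2007. (The first-order calculation behind (7) is an instance of their tangent-space dynamics.)

[6] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. In *STOC*, 2013.

[7] S. Laenen and H. Sun. Dynamic spectral clustering with provable approximation guarantee. In *ICML*, 2024.

[8] G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Transactions of the American Mathematical Society*, 309(2), 1988.

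[9] J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 61(6), 2014.

[10] B. Merriman, J. K. Bence and S. J. Osher. Motion of multiple junctions: a level set approach. *Journal of Computational Physics*, 112(2), 1994.

[11] A. Ng, M. Jordan and Y. Weiss. On spectral clustering: analysis and an algorithm. In *Advances in Neural Information Processing Systems 14*, 2001.

[12] S. Oveis Gharan and L. Trevisan. Partitioning into expanders. In *SODA*, 2014.

[13] R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM Journal on Computing*, 46(2), 2017.

[14] D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

[15] H. Zha and H. D. Simon. On updating problems in latent semantic indexing. *SIAM Journal on Scientific Computing*, 21(2), 1999.

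[16] Z. Zhang, P. Cui, J. Pei, X. Wang and W. Zhu. TIMERS: error-bounded SVD restart on dynamic networks. In *AAAI*, 2018.
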